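\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Insertion Channel Capacity for Small Insertion Probabilities: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The binary insertion channel places a uniformly random bit after each input bit, independently with probability $\alpha$. Tegin and Duman stated that, as $\alpha\to0$, its capacity is $1+\alpha\log\alpha+G_1\alpha+\mathcal{O}(\alpha^{3/2-\epsilon})$ with $G_1\approx0.4901$. We show that this constant is incorrect and that its true value is approximately $-0.1542$. We give a short proof of the corrected expansion, with the smaller remainder $\mathcal{O}(\alpha^2\log^3(1/\alpha))$. Achievability and the converse both follow from one estimate on the conditional entropy of a single insertion indicator. Beyond the basic properties of entropy, the proof uses only Dobrushin's coding theorem and Pinsker's inequality.
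\end{abstract}

\section{Introduction}

Insertions and deletions model the loss of synchronization in systems such as DNA storage and magnetic recording. Dobrushin \cite{dobrushin} showed that, when these errors occur independently, the capacity is a limit of normalized mutual informations. The limit is hard to evaluate because many error patterns can turn a given input into the same output. Bounds for channels with insertions appear in \cite{rahmati,venkat}, and the area is surveyed in \cite{survey}.

More is known when errors are rare. For the deletion channel with deletion probability $d\to0$, Kalai, Mitzenmacher and Sudan \cite{kalai} found the leading term of the capacity loss. Kanoria and Montanari \cite{km10} proved that the capacity is $1+d\log d+(\Lambda-\log(2e))d+\mathcal{O}(d^{3/2-\epsilon})$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{l=1}^{\infty}2^{-l-1}l\log l\approx1.2885,
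\end{equation}
and they obtained the next term in \cite{km13}. Iyengar, Siegel and Wolf \cite{isw} gave a more direct proof of the achievability part of \cite{km10}.

Tegin and Duman \cite{td,tdfull} adapted the method of Kanoria and Montanari to random insertions. Their main theorem \cite[Th.~1]{td} states that the capacity is $1+\alpha\log\alpha+G_1\alpha+\mathcal{O}(\alpha^{3/2-\epsilon})$ for every $\epsilon>0$, where
\begin{align}
G_1={}&-\log e+\frac{\Lambda}{2}\nonumber\\
&+\frac12\sum_{a,b\ge1}(b+1)2^{-a-b}h\Big(\frac1{b+1}\Big)\approx0.4901.\label{eq:G1}
\end{align}
Their argument is the only earlier one we know of for this expansion. It passes to stationary ergodic inputs, segments the output according to the input runs, and compares the channel with two modified insertion processes. It then truncates long runs and applies run-length estimates from \cite{km10}.

This paper gives a proof that needs none of these steps. It also shows that the term $\Lambda/2$ must be removed from \eqref{eq:G1}.

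\begin{theorem}\label{thm:main}
Let $C(\alpha)$ be the capacity of the binary channel that, independently after each input bit, inserts one uniformly random bit with probability $\alpha$. As $\alpha\to0$,
\begin{equation}\label{eq:main}
C(\alpha)=1+\alpha\log\alpha+G\alpha+\mathcal{O}\big(\alpha^2\log^3(1/\alpha)\big),
\end{equation}
where
\begin{equation}
G=\Lambda-\log e\approx-0.1542.
\end{equation}
Independent and identically distributed (i.i.d.) Bernoulli$(1/2)$ inputs achieve $C(\alpha)$ up to a remainder of the same order.
\end{theorem}

Since $G_1=G+\Lambda/2$ (see Section~\ref{sec:compare}), \emph{Theorem~1 of \cite{td} is false as stated}.\footnote{Our comments concern the April 2025 arXiv version of \cite{td}. It defers detailed proofs to \cite{tdfull}, which we were unable to consult.} Theorem~\ref{thm:main} is its corrected form for the same channel, and the remainder in \eqref{eq:main} is $\mathcal{O}(\alpha^{3/2-\epsilon})$ for every $\epsilon>0$.

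The proof reveals the insertion pattern from left to right. Once the earlier insertions are known, the input and output are aligned, and the uncertainty about the next insertion depends essentially only on the distance to the end of the current input run. We bound this uncertainty from both sides for a fixed input word, and then average.

Several ingredients come from earlier work. The entropy decomposition is standard, and Pinsker's inequality is used in \cite{km10} to show that good inputs are nearly uniform. Applying the chain rule to the error process, and bounding each term from below by revealing the later alignment, is the method of \cite{isw} for deletions and duplications. Our achievability proof adapts it. Bounds computed from finite windows also underlie recent computer-assisted converses for the deletion channel \cite{papa,soysal}. The main simplification here is in the converse, where a three-valued statistic of the output gives a matching upper bound on each term of the chain rule.

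Section~\ref{sec:prelim} describes the channel and the two results that we quote. Section~\ref{sec:decomp} decomposes the rate. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and compares the two constants, and Section~\ref{sec:concl} concludes.

\textit{Notation:} Logarithms are to base two, $h$ is the binary entropy function, and $0<\alpha<1$. We write $z_i^j=(z_i,\dots,z_j)$ and $z^j=z_1^j$. For a bit $b$, we write $\bar b$ for its complement and $b^{(k)}$ for the string of $k$ copies of $b$.

\section{Preliminaries}\label{sec:prelim}

The input is $X^n\in\{0,1\}^n$, and \emph{slot} $i$ is the gap just after $X_i$. Let $A_i=1$ if a bit is inserted in slot $i$, and $A_i=0$ otherwise. Let $B_i$ be the inserted bit, with $B_i=0$ if the slot is empty. The pairs $(A_i,B_i)$ are i.i.d.\ and independent of $X^n$. Each slot is empty with probability $1-\alpha$, and receives each of the two bit values with probability $\alpha/2$. The output $Y$ has length $n+N$, where $N=\sum_{i=1}^nA_i$ has mean $n\alpha$.

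\begin{theorem}[Dobrushin \cite{dobrushin}]\label{thm:dob}
For this channel, the following limit exists and equals the capacity:
\begin{equation}
C(\alpha)=\lim_{n\to\infty}\frac1n\max_{p_{X^n}}I(X^n;Y).
\end{equation}
\end{theorem}

Pinsker's inequality \cite[Lemma~11.6.1]{cover} implies that the total variation distance between two distributions $P$ and $Q$ is at most $\sqrt{D(P\|Q)/2}$. We use it with $Q$ uniform. If $W$ is a random element of $\{0,1\}^L$ and $f:\{0,1\}^L\to[0,c]$ has average $\bar f=2^{-L}\sum_wf(w)$, it gives
\begin{equation}\label{eq:pinsker}
\E f(W)\le\bar f+c\sqrt{(L-H(W))/2}.
\end{equation}

\section{Decomposing the Rate: One Slot at a Time}\label{sec:decomp}

For $x\in\{0,1\}^n$ and $1\le i\le n$, define
\begin{equation}
\eta_i(x)=H(A_i\mid A^{i-1},Y,X^n=x).
\end{equation}
Note that $0\le\eta_i(x)\le H(A_i)=h(\alpha)$.

\begin{lemma}\label{lem:decomp}
For every input distribution,
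\begin{equation*}
I(X^n;Y)=H(Y)-n\big(h(\alpha)+\alpha\big)+\sum_{i=1}^n\E\,\eta_i(X^n).
\end{equation*}
\end{lemma}

\begin{proof}
The output is a function of $(X^n,A^n,B^n)$, and $B^n$ is a function of $(A^n,Y)$. Hence
\begin{align*}
H(Y|X^n)&=H(A^n,B^n|X^n)-H(A^n,B^n|X^n,Y)\\
&=n\big(h(\alpha)+\alpha\big)-H(A^n|X^n,Y).
\end{align*}
By the chain rule, $H(A^n|X^n,Y)=\sum_i\E\,\eta_i(X^n)$.
\end{proof}

\section{Capacity Expansion for the Insertion Channel}\label{sec:proof}

\subsection{Calculation of $\eta_i(x)$}

For $r\ge1$, let
\begin{equation*}
g(r)=\frac{r+1}{2}\,h\Big(\frac1{r+1}\Big)=\frac{(r+1)\log(r+1)-r\log r}{2}.
\end{equation*}
The second form and \eqref{eq:Lambda} give
\begin{equation}\label{eq:sumg}
\sum_{r=1}^\infty2^{-r}g(r)=2\Lambda-\Lambda=\Lambda.
\end{equation}

\begin{lemma}\label{lem:local}
Let $i,r\ge1$ with $i+r+1\le n$, and suppose that $x_{i+1}=\dots=x_{i+r}\ne x_{i+r+1}$. Then
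\begin{equation}\label{eq:local}
\alpha(1-\alpha)^rg(r)\le\eta_i(x)\le\alpha g(r)+r\,h(\alpha^2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $X^n=x$ throughout, and put $b=x_{i+1}$.

\emph{Lower bound.} Let $S$ be the part of the output strictly between the transmitted bits $x_i$ and $x_{i+r+1}$. It depends only on the $r+1$ slots $i,\dots,i+r$. Let $R$ list the contents of all other slots. Then $(S,R)$ determines $(A^{i-1},Y)$, and $R$ is independent of $(A_i,S)$. Therefore
\begin{equation*}
\eta_i(x)\ge H(A_i|S,R)=H(A_i|S).
\end{equation*}
We have $S=b^{(r+1)}$ exactly when one of these $r+1$ slots receives $b$ and the others are empty. This event has probability $(r+1)\frac\alpha2(1-\alpha)^r$. Given the event, $A_i=1$ with probability $1/(r+1)$. It therefore contributes $\alpha(1-\alpha)^rg(r)$ to $H(A_i|S)$.

\emph{Upper bound.} The transmitted bit $x_i$ is at position $i+\sum_{j<i}A_j$ of $Y$. So $(A^{i-1},Y)$ determines the string $V$ of the $r+1$ output bits that follow it. Define
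\begin{equation*}
T=\begin{cases}
1,&\text{if }V_1=\bar b,\\
2,&\text{if }V=b^{(r+1)},\\
3,&\text{otherwise.}
\end{cases}
\end{equation*}
Put $p_t=P(T=t,A_i=1)$ and $q_t=P(T=t,A_i=0)$. Then
\begin{equation*}
\eta_i(x)\le H(A_i|T)=\sum_{t=1}^3\phi(p_t,q_t),
\end{equation*}
where $\phi(p,q)=(p+q)h\big(\frac p{p+q}\big)$ and $\phi(0,0)=0$. The function $\phi$ is nondecreasing in each argument on $[0,\infty)^2$, since its partial derivatives are $\log\frac{p+q}p$ and $\log\frac{p+q}q$. We bound the three terms in turn.

\begin{itemize}
\item If $T=1$, then $V_1\ne x_{i+1}$, which forces $A_i=1$. Thus $q_1=0$ and $\phi(p_1,q_1)=0$.

\item Suppose $T=2$. If $A_i=1$, then slot $i$ received $b$, so $p_2\le\alpha/2$. If $A_i=0$, then one of the slots $i+1,\dots,i+r$ received $b$, because the input supplies only $r$ copies of $b$ between $x_i$ and $x_{i+r+1}=\bar b$. So $q_2\le r\alpha/2$, and
\begin{equation*}
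\phi(p_2,q_2)\le\phi(\alpha/2,r\alpha/2)=\alpha g(r).
\end{equation*}

\item Suppose $T=3$ and $A_i=1$. Then slot $i$ received $b$. One of the slots $i+1,\dots,i+r$ is also nonempty, since otherwise $V=b^{(r+1)}$. So $p_3\le r\alpha^2$. Since $q_3\le1-\alpha\le r(1-\alpha^2)$,
\begin{equation*}
\phi(p_3,q_3)\le\phi\big(r\alpha^2,r(1-\alpha^2)\big)=r\,h(\alpha^2).
\end{equation*}
\end{itemize}
Adding the three bounds gives the upper bound in \eqref{eq:local}.
\end{proof}

\subsection{Achievability}

\begin{lemma}[Achievability]\label{lem:ach}
For i.i.d.\ Bernoulli$(1/2)$ inputs,
\begin{equation*}
\liminf_{n\to\infty}\frac1nI(X^n;Y)\ge1-h(\alpha)+\Lambda\alpha-4\alpha^2.
\end{equation*}
\end{lemma}

\begin{proof}
Given $A^n$, the output is uniform on $\{0,1\}^{n+N}$. Hence $H(Y)\ge H(Y|A^n)=n(1+\alpha)$.

For $i\le n-r-1$, the event $X_{i+1}=\dots=X_{i+r}\ne X_{i+r+1}$ has probability $2^{-r}$. For fixed $i$, these events are disjoint. Lemmas~\ref{lem:decomp} and~\ref{lem:local} therefore give
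\begin{align*}
\frac1nI(X^n;Y)\ge{}&1-h(\alpha)\\
&+\alpha\sum_{r=1}^{n-2}\frac{n-r-1}{n}\,2^{-r}(1-\alpha)^rg(r).
\end{align*}
By monotone convergence, the sum tends to $\sum_{r\ge1}2^{-r}(1-\alpha)^rg(r)$. Using $(1-\alpha)^r\ge1-r\alpha$, $g(r)\le(r+1)/2$ and \eqref{eq:sumg}, this limit is at least
\begin{equation*}
\Lambda-\alpha\sum_{r=1}^\infty2^{-r}\,\frac{r(r+1)}2=\Lambda-4\alpha.\qedhere
\end{equation*}
\end{proof}

\subsection{Converse}

An input with longer runs can make the terms $\eta_i$ larger, but it also lowers $H(Y)$. The next lemma bounds the net gain. Its proof is a standard combination of subadditivity and Pinsker's inequality, in the spirit of \cite{marton}.

For $f:\{0,1\}^L\to[0,c]$ and a binary string $z$ of any length $m\ge L$, write
\begin{equation*}
F(z)=\sum_{j=1}^{m-L+1}f\big(z_j^{j+L-1}\big)
\end{equation*}
for the sum of $f$ over all windows of length $L$ in $z$.

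\begin{lemma}\label{lem:window}
For $m\ge L$ and any random $Z\in\{0,1\}^m$,
\begin{equation*}
H(Z)+\E F(Z)\le m\big(1+\bar f+Lc^2/8\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $W_j=Z_j^{j+L-1}$ and $D_j=L-H(W_j)$. The windows whose indices lie in one residue class $J$ modulo $L$ are disjoint, and each bit outside them has entropy at most one. Subadditivity gives $H(Z)\le m-\sum_{j\in J}D_j$. Averaging over the $L$ classes,
\begin{equation}\label{eq:deficit}
H(Z)\le m-\frac1L\sum_jD_j.
\end{equation}
By \eqref{eq:pinsker} and the inequality $2\sqrt{uv}\le u+v$,
\begin{equation*}
\E f(W_j)\le\bar f+c\sqrt{D_j/2}\le\bar f+\frac{Lc^2}8+\frac{D_j}L.
\end{equation*}
Sum this over the at most $m$ windows and add \eqref{eq:deficit}.
\end{proof}

\begin{lemma}[Converse]\label{lem:conv}
As $\alpha\to0$,
\begin{equation*}
C(\alpha)\le1-h(\alpha)+\Lambda\alpha+\mathcal{O}\big(\alpha^2\log^3(1/\alpha)\big).
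\end{equation*}
\end{lemma}

\begin{proof}
Put $c=h(\alpha)$ and $L=1+\lceil\log(1/\alpha)\rceil$. If the first run of $w\in\{0,1\}^L$ has length $r<L$, let
\begin{equation*}
f(w)=\min\big\{c,\ \alpha g(r)+r\,h(\alpha^2)\big\}.
\end{equation*}
For the two constant words, let $f(w)=c$. A uniform word has first run length $r<L$ with probability $2^{-r}$, and is constant with probability $2^{1-L}\le\alpha$. So \eqref{eq:sumg} and $\sum_rr2^{-r}=2$ give
\begin{equation}\label{eq:fbar}
\bar f\le\Lambda\alpha+2h(\alpha^2)+\alpha c.
\end{equation}

Let $n>L$ and let $X^n$ have any distribution. By Lemma~\ref{lem:local} and the bound $\eta_i\le c$, we have $\eta_i(x)\le f(x_{i+1}^{i+L})$ for $i\le n-L$. Hence $\sum_i\eta_i(X^n)\le F(X^n)+Lc$.

An input window whose $L-1$ interior slots are empty reappears in the output, and windows at different positions reappear at different positions. Each insertion is interior to fewer than $L$ input windows. Since $0\le f\le c$, it follows that $F(X^n)\le F(Y)+LcN$. Thus
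\begin{equation}\label{eq:transfer}
\sum_{i=1}^n\E\,\eta_i(X^n)\le\E F(Y)+Lc(n\alpha+1).
\end{equation}

Now apply Lemma~\ref{lem:window} to $Y$ conditioned on each value of $N$, and use $H(Y)\le H(Y|N)+\log(n+1)$. This gives
\begin{align}
H(Y)+\E F(Y)\le{}&n(1+\alpha)\big(1+\bar f+Lc^2/8\big)\nonumber\\
&+\log(n+1).\label{eq:output}
\end{align}
Substitute \eqref{eq:transfer} and \eqref{eq:output} into Lemma~\ref{lem:decomp}. The resulting bound does not depend on the input distribution, so Theorem~\ref{thm:dob} yields
\begin{equation*}
C(\alpha)\le1-h(\alpha)+(1+\alpha)\big(\bar f+Lc^2/8\big)+Lc\alpha.
\end{equation*}
The lemma follows from \eqref{eq:fbar}, because $L=\mathcal{O}(\log(1/\alpha))$, $c=\mathcal{O}(\alpha L)$ and $h(\alpha^2)=\mathcal{O}(\alpha^2L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dob}, the rate in Lemma~\ref{lem:ach} is at most $C(\alpha)$. Combine this with Lemma~\ref{lem:conv} and the expansion $h(\alpha)=-\alpha\log\alpha+\alpha\log e+\mathcal{O}(\alpha^2)$.
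\end{proof}

\subsection{Comparison of $G$ and $G_1$}\label{sec:compare}

Summing over $a$ turns the last term of \eqref{eq:G1} into $\sum_b2^{-b}g(b)$, which equals $\Lambda$ by \eqref{eq:sumg}. Hence
\begin{equation*}
G_1=\tfrac32\Lambda-\log e=G+\tfrac12\Lambda.
\end{equation*}
An expansion with coefficient $G_1$ therefore exceeds the upper bound of Lemma~\ref{lem:conv} for all sufficiently small $\alpha$.

Our proof does not depend on locating the error in \cite{td}, but it appears to be one of normalization. That paper splits $H(A^n|X^n,Y)$ into $H(A^n,B^n|X^n,Y,K)$ and $H(K|X^n,Y)$, where $K$ lists the lengths of the output segments produced by the input runs. For uniform inputs and to first order, its Lemma~5 evaluates the first part as $\Lambda\alpha/2$ per input bit. Its Lemmas~7 and~8 evaluate the second part as $\Lambda\alpha$ per input bit. However, the chain rule used there has one term per input \emph{run}, and $\Lambda\alpha$ is the mean of one such term. A uniform input has about $n/2$ runs, so the second part should also be $\Lambda\alpha/2$ per bit. The total is then $\Lambda\alpha$, in agreement with Theorem~\ref{thm:main}.

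\section{Conclusions}\label{sec:concl}

We determined the capacity of the binary insertion channel to within $\mathcal{O}(\alpha^2\log^3(1/\alpha))$ as $\alpha\to0$. This corrects the linear coefficient in \cite{td} and sharpens its remainder. It also confirms the conclusion of that paper that i.i.d.\ uniform inputs are optimal through order $\alpha$. The proof rests on a two-sided entropy estimate for one slot and a general inequality for window sums. Our lower bound has a remainder of order $\alpha^2$, and we leave open whether the logarithmic factors can be removed from the upper bound.

\end{document}
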